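# A Short Proof of Local Preservation and the Error Bound under MPEC-CRSC and MPEC-RNNAMCQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramos introduced the constraint qualifications MPEC-CRSC and MPEC-RNNAMCQ for mathematical programs with equilibrium constraints. He showed that both are locally preserved and that both yield a local error bound, the first under strict complementarity. We give short, self-contained proofs of these results for continuously differentiable constraints. They rest on two elementary lemmas about families of gradients with a strictly positive linear dependence. The error bound proof does not use strict complementarity, so this assumption can be removed for MPEC-CRSC, and hence also for MPEC-RCPLD.

## 1 Introduction

A mathematical program with equilibrium constraints (MPEC) violates the Mangasarian–Fromovitz condition at all of its feasible points, and its analysis therefore relies on specially designed constraint qualifications (CQs) [1, 2]. Two properties make such a CQ useful in stability analysis. It should persist at nearby feasible points, and it should bound the distance to the feasible set by a multiple of the constraint violation.

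Ramos [3] proposed two CQs of this kind, both based on the constant rank of the subspace component (CRSC) condition of nonlinear programming [4, 5]. They are MPEC-CRSC and a relaxed no nonzero abnormal multiplier condition, MPEC-RNNAMCQ. His main results say that both are locally preserved [3, Theorems 3.4 and 3.5] and that both imply the error bound property, where MPEC-CRSC is supplemented by strict complementarity [3, Theorems 5.3 and 5.4]. The proofs use inductions on the number of complementarity constraints and a multiplier criterion for error bounds. They also draw on the theory of CRSC and of the relaxed constant positive linear dependence condition MPEC-RCPLD [6, 7]. For MPEC-RCPLD itself, the error bound is known under strict complementarity [8, Theorem 5.1], [9], or when RCPLD is imposed on every branch of the feasible set [10]. Xu and Ye [10] observe that all available results of this type for MPECs need some extra hypothesis.

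In this paper we prove the main results of [3] directly, for continuously differentiable constraints (Theorems 3.3, 3.4 and 5.2, and Corollary 5.3). The tools are the inverse function theorem and linear algebra. No induction is needed, and no result on constraint qualifications is quoted in the proofs. The idea is that the sign rules of MPEC multipliers pass to subfamilies of constraints. This forces constant rank on the support of an abnormal multiplier, once the subspace component is added to it. Biactive constraints need no separate treatment, so the error bound follows from MPEC-CRSC alone. We know of no earlier proof of this, even under MPEC-RCPLD.

Several ingredients have antecedents. Our two lemmas are versions, with direct proofs, of facts that Andreani, Haeser, Schuverdt and Silva [4] established for nonlinear programs: the inequalities in the subspace component behave locally as equalities, and RCPLD implies CRSC. The penalization step in Section 5 is the classical one of Ioffe [11]. The contradiction that ends that proof is modelled on the implication from CPLD to quasinormality [12]. See [13] for error bounds under MPEC quasinormality, and [14] for a related relaxation of quasinormality in nonlinear programming. Our contribution is to state the lemmas so that they apply to complementarity constraints unchanged, and to carry out the penalization on the manifold defined by the subspace component.

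Section 2 fixes the notation and proves the two lemmas. Section 3 treats local preservation. Section 4 recovers the implications proved in [3] between MPEC-CRSC and two other CQs; the error bound theorem does not depend on it. Section 5 proves the error bound, and Section 6 concludes.

## 2 Preliminaries and basic assumptions

Norms and distances are Euclidean, and $a^+:=\max\{a,0\}$. We study the feasible set $\Omega\subset\mathbb R^n$ of the system

$$g_j(x)\le 0\ \ (j=1,\dots,p),\qquad h_i(x)=0\ \ (i=1,\dots,q),\qquad 0\le H_l(x)\perp G_l(x)\ge 0\ \ (l=1,\dots,m). \tag{1}$$

All functions are continuously differentiable on $\mathbb R^n$. Put $Q:=\{(a,b)\in\mathbb R^2_+: ab=0\}$ and

$$F:=(g,h,(H_1,G_1),\dots,(H_m,G_m)),\qquad \Lambda:=\mathbb R^p_-\times\{0\}^q\times Q^m,\qquad \rho(x):=\operatorname{dist}(F(x),\Lambda).$$

The residual $\rho$ is locally Lipschitz and vanishes exactly on $\Omega$. For $y\in\Omega$, let

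$$\begin{aligned}A(y)&:=\{j:g_j(y)=0\},& \mathcal I(y)&:=\{l:H_l(y)=0<G_l(y)\},\\ \mathcal J(y)&:=\{l:H_l(y)=0=G_l(y)\},& \mathcal K(y)&:=\{l:H_l(y)>0=G_l(y)\}.\end{aligned}$$

Strict complementarity at $y$ means $\mathcal J(y)=\emptyset$.

A *family* is a finite labelled collection of $C^1$ functions. Members with different labels are counted separately, even if they are equal as functions. For a family $T$, write

$$L_T(x):=\operatorname{span}\{\nabla\varphi(x):\varphi\in T\},\qquad r_T(x):=\dim L_T(x).$$

We say that $T$ has *constant rank at* $y$ if $r_T$ is constant near $y$.

**Definition 2.1.** A family $T$ is *balanced* at $x$ if $\sum_{\varphi\in T}\alpha_\varphi\nabla\varphi(x)=0$ for some coefficients that are all positive. The empty family is balanced. A family $S$ is *dependent modulo* a family $C$ at $x$ if

$$\sum_{\varphi\in S}\alpha_\varphi\nabla\varphi(x)\in L_C(x)\quad\text{for some }\alpha\ne0,$$

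or equivalently if $r_{S\cup C}(x)-r_C(x)<|S|$. It is *positively dependent modulo* $C$ at $x$ if such an $\alpha$ can be chosen nonnegative.

**Remark 1.** We always have $r_T(x)\ge r_T(y)$ for $x$ near $y$. If $C$ has constant rank at $y$, a subfamily whose gradients form a basis of $L_C(y)$ also gives a basis of $L_C(x)$ for $x$ near $y$. The orthogonal projector onto $L_C(x)$ is then continuous at $y$, so

$$x^k\to y,\quad v^k\to v,\quad \operatorname{dist}(v^k,L_C(x^k))\to0\quad\Longrightarrow\quad v\in L_C(y). \tag{2}$$

**Remark 2.** A union of families balanced at $y$ is balanced at $y$. If $C$ is balanced at $y$, every vector of $L_C(y)$ is a combination of the gradients of $C$ with positive coefficients: add a large multiple of the balancing relation to any representation. In that case, if $\alpha\ge0$ and $\sum_{\varphi\in S}\alpha_\varphi\nabla\varphi(y)\in L_C(y)$, then $C\cup\operatorname{supp}\alpha$ is balanced at $y$.

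The first lemma describes balanced families of constant rank.

**Lemma 2.1.** *Let $T$ be balanced at $y$ and have constant rank at $y$, and let its members vanish at $y$. Put $Z:=\{x:\varphi(x)=0\text{ for all }\varphi\in T\}$. There are $\kappa>0$ and an open neighbourhood $U$ of $y$ such that:*

*(a) $T$ is balanced at every point of $U$;*

*(b) $Z\cap U$ is a $C^1$ manifold whose normal space at $x$ is $L_T(x)$;*

*(c) $\operatorname{dist}(x,Z)\le\kappa\sum_{\varphi\in T}\varphi(x)^+$ for all $x\in U$;*

*(d) if $x\in U$ and the numbers $\varphi(x)$, $\varphi\in T$, are all nonpositive or all nonnegative, then they are all zero.*

*Proof.* If $r_T(y)=0$, all members vanish near $y$ and the claims are trivial. Otherwise, choose $B\subset T$ whose gradients form a basis of $L_T(y)$, and put $b:=(\varphi)_{\varphi\in B}$. By the inverse function theorem, $b$ can be completed to $C^1$ coordinates $(b,t)$ that map a neighbourhood of $y$ onto an open box, with $y$ sent to the origin. By Remark 1, on a small enough box no member of $T$ depends on $t$. Hence $Z$ is locally the set $\{b=0\}$. This gives (b), and also $\operatorname{dist}(x,Z)=O(\|b(x)\|)$ as $x\to y$.

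Let $\alpha>0$ balance $T$ at $y$, and write $\sum_{\varphi\in T}\alpha_\varphi\varphi=\theta\circ b$ with $\theta$ of class $C^1$. Then $\theta(0)=0$. Also $\nabla\theta(0)=0$, because the gradients of $B$ are independent at $y$. Differentiation gives

$$\sum_{\varphi\in T}\alpha_\varphi\nabla\varphi(x)-\sum_{\varphi\in B}\partial_\varphi\theta(b(x))\,\nabla\varphi(x)=0.$$

For $x$ near $y$, each gradient has a positive total coefficient in this relation, which proves (a). Next, the identity $|a|=2a^+-a$ gives

$$\Big(\min_{\varphi\in T}\alpha_\varphi\Big)\|b(x)\|\le\sum_{\varphi\in T}\alpha_\varphi|\varphi(x)|=2\sum_{\varphi\in T}\alpha_\varphi\varphi(x)^+-\theta(b(x)).$$

Since $\theta(b)=o(\|b\|)$, the last term can be absorbed into the left side, and (c) follows. Finally, (d) is obtained by applying (c) to $T$ and to $\{-\varphi:\varphi\in T\}$. □

The second lemma shows how a balanced family acquires constant rank.

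**Lemma 2.2.** *Let $C\subset T$, where $C$ has constant rank at $y$ and $T$ is balanced at $y$. Suppose that every $S\subset T$ that is positively dependent modulo $C$ at $y$ is dependent modulo $C$ at all points near $y$. Then $T$ has constant rank at $y$.*

*Proof.* Consider the space of relations

$$N(x):=\Big\{\alpha\in\mathbb R^T:\sum_{\varphi\in T}\alpha_\varphi\nabla\varphi(x)\in L_C(x)\Big\},\qquad \dim N(x)=|T|-r_T(x)+r_C(x).$$

By Remark 1, it suffices to show that $\dim N(x)\ge\dim N(y)$ for $x$ near $y$.

The space $N(y)$ contains a vector with all entries positive, so it is spanned by the pointed polyhedral cone $P:=N(y)\cap\mathbb R^T_+$. It therefore has a basis $\alpha^1,\dots,\alpha^d$ of unit vectors on extreme rays of $P$. Put $S_i:=\operatorname{supp}\alpha^i$. Any $\beta\in N(y)$ supported in $S_i$ is a multiple of $\alpha^i$, because $\alpha^i\pm\varepsilon\beta\in P$ for small $\varepsilon>0$.

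By hypothesis, for $x$ near $y$ there is a unit vector $\beta^i(x)\in N(x)$ supported in $S_i$. Choose its sign so that $\langle\beta^i(x),\alpha^i\rangle\ge0$. By (2), every cluster point of $\beta^i(x)$ as $x\to y$ lies in $N(y)$, and so equals $\alpha^i$. Thus $\beta^i(x)\to\alpha^i$, and $\beta^1(x),\dots,\beta^d(x)$ are linearly independent for $x$ near $y$. □

## 3 The constraint qualifications and their local preservation

We first recall the definitions of [3]. Fix $y\in\Omega$. The *equalities at* $y$ are all the $h_i$, the $H_l$ with $l\in\mathcal I(y)$, and the $G_l$ with $l\in\mathcal K(y)$. Let $A_-(y)$ be the set of $j\in A(y)$ such that

$$-\nabla g_j(y)\in\operatorname{cone}\{\nabla g_i(y):i\in A(y)\}+\operatorname{span}\{\nabla\varphi(y):\varphi\text{ is an equality at }y\},$$

where cone denotes the set of nonnegative combinations. Put $A_+(y):=A(y)\setminus A_-(y)$.

The *subspace component* consists of the equalities at $y$ and the $g_j$ with $j\in A_-(y)$. Choose a subfamily $B$ of it whose gradients at $y$ form a basis for the span of all its gradients. Consider the relations

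$$\sum_{j\in A_+(y)}\mu_j\nabla g_j(y)-\sum_{l\in\mathcal J(y)}\big(u_l\nabla H_l(y)+v_l\nabla G_l(y)\big)+\sum_{\varphi\in B}\lambda_\varphi\nabla\varphi(y)=0 \tag{3}$$

in which $(\mu,u,v,\lambda)\neq0$, $\mu\ge0$, and for each $l\in\mathcal J(y)$ either $u_lv_l=0$ or $u_l,v_l>0$. The three basic conditions are these.

- **(H1)** The subspace component has constant rank at $y$.
- **(H2)** For each relation (3), the gradients of $B$, together with those of the functions whose multiplier $\mu_j$, $u_l$ or $v_l$ is nonzero, are linearly dependent at all points near $y$.
- **(H3)** There is no relation (3).

In [3], (H2) is stated for all index sets containing the supports of the multipliers. This is equivalent, since enlarging a family preserves dependence. Only finitely many families occur, so one neighbourhood serves for all of them.

**Definition 3.1** ([3]). *MPEC-CRSC* holds at $y$ if (H1) and (H2) hold. *MPEC-RNNAMCQ* holds at $y$ if (H1) and (H3) hold.

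Clearly MPEC-RNNAMCQ implies MPEC-CRSC.

It is convenient to move the signs from the multipliers to the functions. The *signed constraints* are $g_j$, $\pm h_i$, $\pm H_l$ and $\pm G_l$. An *opposite pair* is one of $\{\pm h_i\}$, $\{\pm H_l\}$, $\{\pm G_l\}$. For $y\in\Omega$, define:

- $\Sigma(y)$, the family of signed constraints that vanish at $y$;
- $D(y)$, the family of equalities at $y$, each taken with both signs;
- $\Sigma_0(y):=D(y)\cup\{g_j:j\in A(y)\}$;
- $C(y):=D(y)\cup\{g_j:j\in A_-(y)\}$.

A member $\varphi$ of $\Sigma_0(y)$ lies in a subfamily of $\Sigma_0(y)$ balanced at $y$ exactly when $-\nabla\varphi(y)$ is a nonnegative combination of the gradients of $\Sigma_0(y)$. Hence $C(y)$ *is the largest subfamily of $\Sigma_0(y)$ that is balanced at $y$.*

A family $S$ of signed constraints is *admissible* if, for each $l$, the set $S\cap\{\pm H_l,\pm G_l\}$ is contained in one of

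$$\{H_l,-H_l\},\qquad\{G_l,-G_l\},\qquad\{-H_l,-G_l\}.$$

This notion does not depend on a base point, and it passes to subfamilies. If $S\subset\Sigma(y)$ is admissible, so is $S\cup\Sigma_0(y)$. Indeed, $\Sigma_0(y)$ adds nothing for $l\in\mathcal J(y)$, and for every other $l$ only one of $H_l,G_l$ vanishes at $y$.

**Definition 3.2.** A family $C\subset\Sigma_0(y)$ is *regular at* $y$ if the following conditions hold:

1. $C$ is balanced at $y$ and has constant rank at $y$.
2. Every admissible $S\subset\Sigma(y)$ that is positively dependent modulo $C$ at $y$ is dependent modulo $C$ at all points near $y$.

**Lemma 3.1.** *MPEC-CRSC holds at $y\in\Omega$ if and only if $C(y)$ is regular at $y$. Condition (H3) fails at $y$ if and only if some admissible $S\subset\Sigma(y)\setminus C(y)$ without opposite pairs is positively dependent modulo $C(y)$ at $y$.*

*Proof.* In (3) we have $(\mu,u,v)\ne0$, since the gradients of $B$ are independent. Write each nonzero term of the first two sums as a positive multiple of the gradient of a signed constraint. The relations (3) then correspond exactly to the relations

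$$\sum_{\varphi\in S}\alpha_\varphi\nabla\varphi(y)\in L_{C(y)}(y),\qquad\alpha>0,$$

in which $S\subset\Sigma(y)\setminus C(y)$ is nonempty, admissible and without opposite pairs. This proves the second claim.

Condition (H1) says that $C(y)$ has constant rank at $y$. Under (H1), the gradients of $B$ form a basis of $L_{C(y)}(x)$ for $x$ near $y$. So (H2) says that each such $S$ is dependent modulo $C(y)$ near $y$. The other families in Definition 3.2 impose no further condition. One may first discard members with coefficient zero, and a family that meets $C(y)$ or contains an opposite pair is dependent modulo $C(y)$ everywhere. □

The next proposition lets us verify MPEC-CRSC without determining $A_-(y)$.

**Proposition 3.2.** *Suppose that some $C\subset\Sigma_0(y)$ is regular at $y\in\Omega$. Then:*

*(a) every admissible family $T$ with $C\subset T\subset\Sigma(y)$ that is balanced at $y$ has constant rank at $y$;*

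*(b) MPEC-CRSC holds at $y$.*

*Proof.* Subfamilies of $T$ are admissible, so (a) follows from Lemma 2.2.

Since $C$ is balanced, $C\subset C(y)$. By (a), $C(y)$ has constant rank at $y$. Let $S\subset\Sigma(y)$ be admissible and positively dependent modulo $C(y)$ at $y$. We may discard its members with coefficient zero. Then $T:=S\cup C(y)$ is admissible, and it is balanced at $y$ by Remark 2. By (a), for $x$ near $y$,

$$r_T(x)-r_{C(y)}(x)=r_T(y)-r_{C(y)}(y)<|S|.$$

Thus $S$ is dependent modulo $C(y)$ near $y$. So $C(y)$ is regular at $y$, and Lemma 3.1 gives (b). □

**Theorem 3.3.** *If MPEC-CRSC holds at $x^*\in\Omega$, it holds at every feasible point near $x^*$.*

*Proof.* Put $C:=C(x^*)$. We show that this same family is regular at nearby feasible points. Choose an open neighbourhood $U$ of $x^*$ such that:

1. $r_C$ is constant on $U$, and the conclusions of Lemma 2.1 hold for $C$ on $U$;
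2. signed constraints that are nonzero at $x^*$ have no zero in $U$;
3. a family $S\subset\Sigma(x^*)$ that is positively dependent modulo $C$ at some point of $U$ is positively dependent modulo $C$ at $x^*$;
4. an admissible $S\subset\Sigma(x^*)$ that is positively dependent modulo $C$ at $x^*$ is dependent modulo $C$ throughout $U$.

Property 3 can be arranged by applying (2) to nonnegative unit coefficient vectors, since there are finitely many $S$. Property 4 comes from Lemma 3.1.

Let $y\in\Omega\cap U$. By property 2 and feasibility, $\Sigma(y)\subset\Sigma(x^*)$ and $D(x^*)\subset D(y)$. Thus all members of $C$ are nonpositive at $y$. By Lemma 2.1(d) they vanish at $y$, so $C\subset\Sigma_0(y)$. By Lemma 2.1(a), $C$ is balanced at $y$. Properties 1, 3 and 4 now show that $C$ is regular at $y$, and Proposition 3.2(b) applies. □

**Theorem 3.4.** *If MPEC-RNNAMCQ holds at $x^*\in\Omega$, it holds at every feasible point near $x^*$.*

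*Proof.* Take $C$, $U$ and $y$ as in the preceding proof. Then (H1) holds at $y$, and $C\subset C(y)$. Suppose that (H3) fails at $y$, and take $S$ as in Lemma 3.1. By Remark 2, there is a relation

$$\sum_{\varphi\in S\cup C(y)}\alpha_\varphi\nabla\varphi(y)=0$$

with $\alpha\ge0$ and $\alpha$ not identically zero on $S$. Move the terms of $C$ to the right side. Within each opposite pair in $C(y)\setminus C$, cancel terms so that at most one coefficient stays positive.

The members left with positive coefficients form a nonempty admissible family $S'\subset\Sigma(x^*)\setminus C$. It has no opposite pair, because $S$ has none and each opposite pair lies either inside or outside $C(y)$. The family $S'$ is positively dependent modulo $C$ at $y$, and hence at $x^*$ by property 3. By Lemma 3.1, this contradicts (H3) at $x^*$. □

## 4 Relationship with other MPEC-CQs

### 4.1 MPEC-RCPLD

MPEC-RCPLD [6] is obtained from (H1) and (H2) by replacing $A_-(y)$ with $\emptyset$ and $A_+(y)$ with $A(y)$. We use the standard signs for $u$ and $v$, as in (3); the display in [3, Definition 2.2] is printed with the opposite signs.

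**Theorem 4.1** ([3, Theorem 4.1]). *MPEC-RCPLD at $y\in\Omega$ implies MPEC-CRSC at $y$.*

*Proof.* The family $D(y)$ is balanced, being a union of opposite pairs. The proof of Lemma 3.1, with $D(y)$ in place of $C(y)$, shows that MPEC-RCPLD makes $D(y)$ regular at $y$. Apply Proposition 3.2(b). □

### 4.2 MPEC-CCP

Let $N_\Lambda$ denote the limiting normal cone to $\Lambda$. The cone continuity property MPEC-CCP [15] holds at $x^*\in\Omega$ if

$$\limsup_{x\to x^*,\ \Lambda\ni z\to F(x^*)}\nabla F(x)^\top N_\Lambda(z)\subset\nabla F(x^*)^\top N_\Lambda(F(x^*)),$$

where the outer limit is sequential.

The cone $N_\Lambda$ is the product of the normal cones to the factors of $\Lambda$ [16, Proposition 6.41]. The cone $N_Q(a,b)$ equals $\mathbb R\times\{0\}$ if $a=0<b$, equals $\{0\}\times\mathbb R$ if $a>0=b$, and equals $\{(c,d):cd=0\text{ or }c,d<0\}$ at the origin [2]. Hence $N_\Lambda(z)\subset N_\Lambda(F(x^*))$ for $z\in\Lambda$ near $F(x^*)$, and for every $x$,

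$$\nabla F(x)^\top N_\Lambda(F(x^*))=\bigcup_{S\subset\Sigma(x^*)\text{ admissible}}\operatorname{cone}\{\nabla\varphi(x):\varphi\in S\}. \tag{4}$$

**Theorem 4.2** ([3, Theorem 4.2]). *MPEC-CRSC at $x^*\in\Omega$ implies MPEC-CCP at $x^*$.*

*Proof.* Put $C:=C(x^*)$. Let $x^k\to x^*$ and $w^k\to w$, with $w^k$ in the set (4) at $x=x^k$. Apply Carathéodory's theorem for cones in $\mathbb R^n/L_C(x^k)$, and pass to a subsequence. This gives a fixed admissible $S\subset\Sigma(x^*)$, not dependent modulo $C$ at any $x^k$, and vectors $\alpha^k\ge0$ with

$$w^k-\sum_{\varphi\in S}\alpha^k_\varphi\nabla\varphi(x^k)\in L_C(x^k).$$

If $(\alpha^k)$ were unbounded, division by $\|\alpha^k\|$ and (2) would make $S$ positively dependent modulo $C$ at $x^*$. This would contradict the regularity of $C$. So we may assume $\alpha^k\to\alpha\ge0$. By (2) and Remark 2, $w\in\operatorname{cone}\{\nabla\varphi(x^*):\varphi\in S\cup C\}$. Since $S\cup C$ is admissible, (4) completes the proof. □

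## 5 The error bound property

**Definition 5.1.** The *error bound property* holds at $x^*\in\Omega$ if there is $M>0$ such that $\operatorname{dist}(x,\Omega)\le M\rho(x)$ for all $x$ near $x^*$.

The complementarity structure enters the proof through the following observation: the constraints violated at a point form an admissible family.

**Lemma 5.1.** *Let $x\notin\Omega$, and let $z$ be a point of $\Lambda$ nearest to $F(x)$. There is an admissible family $S$, all of whose members are positive at $x$, such that*

$$\rho(x)^2=\sum_{\varphi\in S}\varphi(x)^2,\qquad \nabla\|F(\cdot)-z\|(x)=\sum_{\varphi\in S}\frac{\varphi(x)}{\rho(x)}\nabla\varphi(x).$$

*Proof.* A point of $Q$ nearest to $(a,b)$ is $(a^+,0)$ or $(0,b^+)$. It differs from $(a,b)$ in both coordinates only if $a,b<0$. Thus each coordinate of $z$ is either zero or equal to the corresponding coordinate of $F(x)$. For each coordinate where they differ, put that component of $F$ into $S$, with the sign that makes it positive at $x$. An inequality $g_j$ is selected only if $g_j(x)>0$, so $S$ consists of signed constraints. It is admissible by the second sentence of the proof. The two formulas are immediate. □

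**Theorem 5.2.** *If MPEC-CRSC holds at $x^*\in\Omega$, then the error bound property holds at $x^*$. Strict complementarity is not required.*

*Proof.* Put $C:=C(x^*)$ and $Z:=\{x:\varphi(x)=0\text{ for all }\varphi\in C\}$. By Lemma 3.1, $C$ is regular at $x^*$, so Lemma 2.1 applies to it.

*Step 1: reduction to $Z$.* For $x$ near $x^*$ and $\varphi\in C$, we have $\varphi(x)^+\le\rho(x)$. This is clear for $g_j$ and $\pm h_i$. If $l\in\mathcal I(x^*)$, then $G_l>|H_l|$ near $x^*$, so the distance from $(H_l,G_l)$ to $Q$ is $|H_l|$. The case $l\in\mathcal K(x^*)$ is symmetric.

Let $x'$ be a point of $Z$ nearest to $x$. Lemma 2.1(c) gives $\|x-x'\|=O(\rho(x))$ as $x\to x^*$. Since $\rho$ is locally Lipschitz, also $\rho(x')=O(\rho(x))$. As $\operatorname{dist}(x,\Omega)\le\|x-x'\|+\operatorname{dist}(x',\Omega)$, it suffices to prove the error bound at points of $Z$ near $x^*$.

*Step 2: almost stationary points.* Suppose that this bound fails. Then there are $y^k\in Z$ with $y^k\to x^*$ and $\operatorname{dist}(y^k,\Omega)>k\rho(y^k)$. Let $x^k$ minimize the coercive function $\rho(x)+\|x-y^k\|/k$ over the closed set $Z$. Comparison with $y^k$ gives

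$$\|x^k-y^k\|\le k\rho(y^k)<\operatorname{dist}(y^k,\Omega)\le\|y^k-x^*\|.$$

Hence $x^k\notin\Omega$ and $x^k\to x^*$.

Let $z^k\in\Lambda$ be nearest to $F(x^k)$. Along a subsequence, the family $S$ given by Lemma 5.1 at $x^k$ is fixed, and the unit vectors $\alpha^k:=(\varphi(x^k)/\rho(x^k))_{\varphi\in S}$ converge to a unit vector $\alpha\ge0$. Moreover $S\subset\Sigma(x^*)$, because $0<\varphi(x^k)\le\rho(x^k)\to0$ for $\varphi\in S$.

For every $x\in Z$, the minimality of $x^k$ gives

$$\|F(x)-z^k\|\ge\rho(x)\ge\|F(x^k)-z^k\|-\frac1k\|x-x^k\|.$$

Differentiate along curves in $Z$ through $x^k$. By Lemma 2.1(b) and Lemma 5.1, for large $k$ the vector $w^k:=\sum_{\varphi\in S}\alpha^k_\varphi\nabla\varphi(x^k)$ satisfies $\langle w^k,d\rangle\ge-\|d\|/k$ for all $d\perp L_C(x^k)$. That is, $\operatorname{dist}(w^k,L_C(x^k))\le1/k$. By (2),

$$\sum_{\varphi\in S}\alpha_\varphi\nabla\varphi(x^*)\in L_C(x^*). \tag{5}$$

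*Step 3: contradiction.* The family $T:=C\cup\operatorname{supp}\alpha\subset\Sigma(x^*)$ is admissible. It is balanced at $x^*$ by (5) and Remark 2, so it has constant rank at $x^*$ by Proposition 3.2(a). At $x^k$, the members of $C$ vanish, while those of the nonempty family $\operatorname{supp}\alpha$ are positive. For large $k$, this contradicts Lemma 2.1(d) applied to $T$. □

**Corollary 5.3.** *If MPEC-RNNAMCQ or MPEC-RCPLD holds at $x^*\in\Omega$, then the error bound property holds at $x^*$.*

*Proof.* Each condition implies MPEC-CRSC, by Definition 3.1 and Theorem 4.1 respectively. □

The following example lies outside both error bound theorems of [3]. It also shows that Theorem 5.2 cannot be proved by establishing an error bound for each branch.

**Example 5.1.** In $\mathbb R^3$, take $x^*=0$ and the system

$$0\le H_1:=x_1\perp G_1:=x_1+x_2^2\ge0,\qquad 0\le H_2:=x_3\perp G_2:=-x_3\ge0.$$

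Both pairs are biactive, and $C(x^*)=\emptyset$. An admissible family that is positively dependent at $x^*$ contains an opposite pair or $\{-H_2,-G_2\}$, so it is dependent everywhere. Thus MPEC-CRSC holds, and Theorem 5.2 applies. The family $\{-H_2,-G_2\}$ shows that MPEC-RNNAMCQ fails.

The branch $G_1=H_2=0$, $H_1\ge0$, $G_2\ge0$ consists of the origin alone. The point $(0,t,0)$ is at distance $|t|$ from it and violates its constraints only by $t^2$. So this branch has no error bound.

## 6 Conclusions

For continuously differentiable constraints, MPEC-CRSC gives constant rank to every admissible balanced family of active constraints that contains the subspace component. Near the base point, the members of such a family cannot all be nonnegative, or all nonpositive, unless they all vanish. These two facts lead to the local preservation and error bound theorems of [3]. They also show that neither MPEC-CRSC nor MPEC-RCPLD needs strict complementarity to yield the error bound.
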